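\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\K}{\mathbb K}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathrm B}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Propagation of boundary singularities]{Propagation of boundary singularities for invariant degenerate Bellman equations with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a degenerate stochastic control problem with constant coefficients and a Lipschitz, semiconvex running payoff, in a $C^3$ domain with a strict barrier. We ask how smooth the value function is at an interior point when the H\"older exponent of the terminal payoff, a number in $[0,2]$, varies along the boundary. The answer depends on the symmetry of the Bellman operator. Under orthogonal invariance, the set where the value function has exponent at most $s<2$ lies in a hull of the corresponding boundary set. For unitarily invariant equations in the complex Hessian, the reciprocal exponent is at most the largest expectation, at the exit point, of any continuous majorant of the reciprocal exponent of the data. This bound is optimal at every point for the homogeneous complex Monge--Amp\`ere equation in smooth strictly pseudoconvex domains of $\mathbb C^n$, $n\ge3$. In the quaternionic case the smallest boundary exponent is a lower bound, and it is optimal for the homogeneous Monge--Amp\`ere equation in a ball of $\mathbb H^n$, $n\ge2$. All exponents are suprema, and no endpoint regularity is claimed.
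\end{abstract}

\maketitle

\section{Introduction}

This paper studies how singularities of the boundary data enter the domain under a degenerate Bellman equation. Our starting point is the interior regularity theory of Zhou \cite{Z1}.

For the controlled diffusion
$$x_t=x+\int_0^t\sigma^{\alpha_s}dw_s+\int_0^tb^{\alpha_s}ds,$$
with first exit time $\tau$ from a domain $D\subset\Rd$, the value function is
\begin{equation}\label{v}
v(x)=\sup_{\alpha\in\mathfrak A}E^\alpha_x\Big[g(x_\tau)e^{-\int_0^\tau c^{\alpha_s}ds}+\int_0^\tau f^{\alpha_t}(x_t)e^{-\int_0^tc^{\alpha_s}ds}dt\Big],
\end{equation}
where $\mathfrak A$ is the set of policies. With $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^*$, it is the generalized solution of $F(v_{xx},v_x,v,x)=0$ in $D$, $v=g$ on $\partial D$, where
$$F(\gamma,p,z,x)=\sup_{\alpha\in A}\big[\tr(a^\alpha\gamma)+(b^\alpha,p)-c^\alpha z+f^\alpha(x)\big].$$

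Suppose that $D$ has a strict barrier and that $F$ is invariant under orthogonal conjugation of $\gamma$. For suitable $f^\alpha$, Krylov \cite{K93} and Zhou \cite{Z1} showed that Lipschitz data give a locally Lipschitz $v$. Zhou also showed that $C^{1,1}$ data give a locally $C^{1,1}$ function $v$, and he treated complex Hessian equations in \cite{Z2}. These theorems require the same smoothness on all of $\partial D$. So do the H\"older estimates for convex envelopes in \cite{OS,DF} and for the complex Monge--Amp\`ere equation in \cite{BT,HZ}. The recent $C^2$ estimates of \cite{PR} allow any group that is transitive on the sphere, but they concern nondegenerate equations with data that are everywhere $C^4$.

We ask what happens if $g$ is smoother in some places than in others. For $v_{x^1x^1}=0$, a singularity at one end of a chord is carried along the whole chord. One might expect the worst point of the boundary to decide the matter for every degenerate equation. We find that the invariance assumption changes this, in a way that depends on the group.

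Let $s_g$ and $s_v$ be the local H\"older exponents of $g$ and $v$, with values in $[0,2]$. For Lipschitz, semiconvex $f^\alpha$ and under Assumptions \ref{a1} and \ref{a2}, we prove the following.
\begin{itemize}
\item For the orthogonal group, $s_v(x)>s$ whenever all policies exit, with probability bounded below, through some compact set on which $s_g>s$. Elsewhere $g$ need only be continuous.
\item For the unitary group, $1/s_v(x)\le\sup_\alpha E^\alpha_x\,m(x_\tau)$ for every continuous $m\ge1/s_g$.
\item For the compact symplectic group, $s_v(x)\ge\min s_g$.
\end{itemize}
Thus the exponents seen at the exit point combine through their maximum, their harmonic mean and their minimum, respectively. Theorem \ref{t4} shows that each rule is sharp for model equations.

The closest earlier results known to us concern particular equations. For convex envelopes the first rule is elementary, since it suffices to move one vertex of a simplex; compare \cite{DF}. For Monge--Amp\`ere and $k$-Hessian equations with positive right-hand side, singular sets are restricted by Caffarelli's theorem \cite{Ca} and by the Pogorelov-type estimate of Chou and Wang \cite{CW}. For equations with a Jacobi inequality, Shankar \cite{Sh} removes certain singular sets that reach the boundary. In our setting the equation may be completely degenerate, and no region of smoothness is given in advance. Even the regularity of $v$ next to a smooth piece of the data has to be proved, and in the complex and quaternionic cases it can fail.

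The theorems are stated in Section \ref{smt}, and the plan of the proof is given in Section \ref{osp}.

We write $u_x$ and $u_{xx}$ for the gradient and the Hessian, and set $u_{(\xi)}=(u_x,\xi)$ and $u_{(\xi)(\xi)}=(u_{xx}\xi,\xi)$. For a matrix $P$, $P^*$ is the transpose and $\|P\|^2=\tr(PP^*)$. The letter $N$ denotes positive constants that may change from line to line.

\section{Statement of main theorems}\label{smt}

Let $\K$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, let $k=\dim_{\mathbb R}\K$, and identify $\Rd$ with $\K^n$, where $d=kn\ge2$. Let $J_1=I,\dots,J_k$ be the right multiplications by the standard units of $\K$. Let $\mathbb G$ be the group of orthogonal matrices that commute with all $J_i$. It is $O(n)$, $U(n)$ or $Sp(n)$, and it is transitive on the unit sphere. Its Lie algebra is denoted by $\mathfrak g$.

Let $D=\{\psi>0\}$ be a bounded domain, where $\psi\in C^3(\Rd)$ and $\psi_x\ne0$ on $\partial D$. The control set $A$ is a separable metric space, and policies are progressively measurable $A$-valued processes. The functions $\sigma^\alpha$, $b^\alpha$, $c^\alpha\ge0$ and $f^\alpha(x)$, $x\in\Rd$, are bounded and continuous in $\alpha$. For some constant $K_0$, each $f^\alpha$ is $K_0$-Lipschitz and $f^\alpha+K_0|x|^2$ is convex. Finally, $g\in C(\partial D)$. Put $L^\alpha u=\tr(a^\alpha u_{xx})+(b^\alpha,u_x)$.

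\begin{assumption}\label{a1}
$L^\alpha\psi\le-1$ in $D$ for all $\alpha\in A$.
\end{assumption}

\begin{assumption}\label{a2}
Each $a^\alpha$ commutes with $J_1,\dots,J_k$, and for every $q\in\mathbb G$ the identity $F(q\gamma q^*,p,z,x)=F(\gamma,p,z,x)$ holds.
\end{assumption}

\begin{remark}
For $\K=\mathbb R$ these are the two assumptions of \cite{Z1}. Real and complex Monge--Amp\`ere and Hessian equations are put in this form, after a change of sign, in \cite{Z2}.
\end{remark}

For $1<s<2$ we write $C^s=C^{1,s-1}$. If $u$ is continuous on $D$ or on $\partial D$, its \emph{local exponent} is
$$s_u(x)=\sup\big\{s\in(0,2)\setminus\{1\}:u\text{ is of class }C^s\text{ near }x\big\},$$
with $\sup\emptyset=0$. This function is lower semicontinuous. The \emph{hull} $\widehat K$ of a compact set $K\subset\partial D$ is the set of $x\in\bar D$ such that $\eta(x)\le\max_K\eta$ whenever $\eta\in C^2(\Rd)$ and $L^\alpha\eta\ge0$ in $D$ for all $\alpha$. The hull of the empty set is empty.

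\begin{theorem}\label{t1}
Let $\K=\mathbb R$. Under Assumptions \ref{a1} and \ref{a2}, for every $s\in[0,2)$,
$$\{x\in D:s_v(x)\le s\}\subset\widehat{K_s},\qquad K_s:=\{y\in\partial D:s_g(y)\le s\}.$$
In particular, if $g$ is locally $C^{1,1}$ outside a compact set $K$, then $v\in C^{1,\beta}_{loc}(D\setminus\widehat K)$ for every $\beta<1$.
\end{theorem}

\begin{remark}\label{hull}
A point $x\in D$ lies in $\widehat K$ if and only if $\sup_\alpha\mathbf P^\alpha_x(x_\tau\in U)=1$ for every neighborhood $U$ of $K$; see Section \ref{red}. If $b^\alpha=0$, then $\widehat K$ is contained in the convex hull of $K$.
\end{remark}

For $m\in C(\partial D)$, let $\bar m(x)=\sup_{\alpha\in\mathfrak A}E_x^\alpha\,m(x_\tau)$. This is the solution of $\sup_\alpha L^\alpha\bar m=0$ with boundary data $m$.

\begin{theorem}\label{t2}
Let $\K=\mathbb C$. Under Assumptions \ref{a1} and \ref{a2}, if $m\in C(\partial D)$ and $1/s_g\le m$ on $\partial D$, then $1/s_v\le\bar m$ in $D$.
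\end{theorem}

\begin{theorem}\label{t3}
Let $\K=\mathbb H$. Under Assumptions \ref{a1} and \ref{a2}, we have $s_v\ge\min_{\partial D}s_g$ in $D$.
\end{theorem}

\begin{theorem}\label{t4}
Let $b^\alpha=0$ and $c^\alpha=f^\alpha=0$.
\begin{enumerate}
\item Let $D$ be the unit ball of $\Rd$, and let $a^\alpha$ run over the orthogonal projections of rank $j$, where $1\le j<d$. Let $\Pi$ be a $j$-dimensional subspace and $\Sigma=\Pi\cap\partial D$. If $1<s<2$ and $g=-\operatorname{dist}(\cdot,\Pi)^s$, then $K_s=\Sigma$ and $\{s_v\le s\}=\widehat\Sigma\cap D=\Pi\cap D$. On the other hand, $\widehat K\cap D$ is empty for every compact $K\subsetneq\Sigma$.
\item Let $D\subset\mathbb C^n$, $n\ge3$, be smooth and strictly pseudoconvex, and let $a^\alpha$ run over the orthogonal projections onto complex lines. For every continuous $m\ge1/2$ on $\partial D$ and every $x\in D$,
$$\sup\big\{1/s_v(x):g\in C(\partial D),\ 1/s_g\le m\big\}=\bar m(x).$$
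\item Let $D$ be the unit ball of $\mathbb H^n$, $n\ge2$, and let $a^\alpha$ run over the orthogonal projections onto quaternionic lines. Let $x\in D$ and $0<s<2$, and let $U\subset\partial D$ be open and nonempty. Then there is $g$, smooth outside a compact subset of $U$, with $s_g\ge s$ and $s_v(x)=s$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $s_v$ is a supremum, Theorems \ref{t1}--\ref{t3} lose an arbitrarily small amount of smoothness. We do not prove that $v$ is $C^{1,1}$ outside $\widehat K$. Optimality is asserted only for the operators of Theorem \ref{t4}, which are the truncated Laplacians and the homogeneous complex and quaternionic Monge--Amp\`ere operators.
\end{remark}

\section{Outline and strategy of the proofs}\label{osp}

In Section \ref{red} we measure smoothness by the size $\ve^{-\kappa}$ of the Hessian of an $\ve$-approximation of $v$. The exponent $s$ corresponds to $\kappa=2/s-1$, which explains the reciprocals in Theorem \ref{t2}. Our approximations solve Bellman equations in which the process is killed at a high rate in part of the domain and then receives a previously constructed approximation as payoff.

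Section \ref{qd} contains a maximum principle for these equations. It is an analytic form of the quasiderivative method of \cite{K93,Z1}.

Section \ref{bar} supplies two barriers. The boundary barrier is a variant of the one in \cite[Lemma 7.1]{Z1}. The interior barrier is $e^h|\xi|^2$, and it works when
\begin{equation}\label{three}
L^\alpha h+(1-2/k)(a^\alpha h_x,h_x)<0.
\end{equation}
For $k=1$ this says that $e^{-h}$ is a subsolution, so $h$ may become infinite. This is the mechanism of Pogorelov's estimate and of \cite{CW}. For $k=2$ it says that $h$ is a supersolution, as in the Aubin--Yau inequality for the logarithm of the Laplacian \cite{Y}. The three rules come from the three values of $k$ in \eqref{three}.

The two barriers require different rotations of the diffusion, so we do not multiply them. In Section \ref{app} we apply them in turn to different approximations. The first step is in the spirit of Krylov's weak interior estimates \cite{K94}. An error made well inside $D$ is damped by a factor of about $\delta$ at distance $\delta$ from the boundary, while the Hessian bound hardly deteriorates. So a coarse approximation inside gives a finer one in a thin layer near the boundary. The second step carries this gain from the layer back into the domain.

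We combine the two steps in Section \ref{pf}. Theorem \ref{t4} is proved in Section \ref{ex}.

\section{Reduction to approximation estimates}\label{red}

Multiplying all $f^\alpha$ by a cutoff function $\zeta\ge0$ that equals $1$ near $\bar D$ replaces $F$ with $\zeta F(\gamma/\zeta,p/\zeta,z/\zeta,x)$, understood as a limit where $\zeta=0$. This preserves our assumptions. So we suppose that the $f^\alpha$ vanish outside a fixed ball. We also suppose that $\psi$ is negative outside $\bar D$ and constant outside that ball. All the data are then defined on a flat torus $\T\supset\bar D$, obtained from a large cube.

For small $\nu>0$, mollify $F$ in all variables at scale $\nu$ with a radial kernel, and add $\nu\tr\gamma$. The result $F_\nu$ is smooth, uniformly elliptic and $\mathbb G$-invariant, and $F_\nu+N|x|^2$ is convex in all variables. Its gradient in $(\gamma,p,z)$ lies in the closed convex hull $\mathcal A_\nu$ of the triples $(a^\alpha+\nu I,b^\alpha,-c^\alpha)$.

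From now on $(a,b,-c)$ denotes an element of $\mathcal A_\nu$, possibly depending on $x$, and $Lu=\tr(au_{xx})+(b,u_x)$. We have
\begin{equation}\label{L}
aJ_i=J_ia,\qquad L\psi\le-1/2\ \text{ in }D,\qquad \tr a\ge1/N.
\end{equation}
The last inequality follows from the second one at a maximum point of $\psi$. We write $F_\nu[u]=F_\nu(u_{xx},u_x,u,x)$. Any difference $F_\nu[u]-F_\nu[u']$ has the form $(L-c)(u-u')$.

We shall use the equation
\begin{equation}\label{eq}
F_\nu[u]+\omega(\phi-u)=0,\qquad \omega,\phi\in C^3,\quad\omega\ge0.
\end{equation}
By the Evans--Krylov and Schauder theories (\cite[Chapter 17]{GT}, \cite{K87}), it has a unique solution in $C^2(\bar D)\cap C^4(D)$ with given smooth boundary data. It also has a unique solution in $C^4(\T)$ if $\omega\ge1$ outside $D$. In both cases, comparison with $\pm(N\psi+N')$ bounds $|u|$ in terms of $\sup|\phi|$ and the supremum of the boundary data, uniformly in $\nu$ and $\omega$.

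Let $v_\nu$ solve $F_\nu[v_\nu]=0$ in $D$, with smooth boundary data that tend uniformly to $g$. We have $|F_\nu-F-\nu\tr\gamma|\le N\nu$. By \cite[Lemma 5.1]{Z1}, for Lipschitz payoffs the value function with a small added isotropic noise converges uniformly to the original one. Hence $v_\nu\to v$ uniformly in $\bar D$. If $u$ solves \eqref{eq}, then in $D$
\begin{equation}\label{diff}
(L-c-\omega)(u-v_\nu)=-\omega(\phi-v_\nu).
\end{equation}
Below, $\ve>0$ is always sufficiently small, and $\nu$ is chosen so small that $|v_\nu-v|\le\ve$. The constants $N$ never depend on $\ve$ or $\nu$.

Suppose that $u$ solves \eqref{eq} near $x$, and let $(a,b,-c)$ be the gradient of $F_\nu$ at $(u_{xx},u_x,u,x)$. By convexity and invariance, for all $q\in\mathbb G$ and all $y$ near $x$,
\begin{equation}\label{supp}
\big[\tr(qaq^*u_{xx})+(b,u_x)-cu+\ell+\omega(\phi-u)\big](y)\le0,
\end{equation}
with equality for $q=I$ and $y=x$. Here $\ell$ is a quadratic polynomial whose value and derivatives at $x$ are bounded by $N$. The bound on $\ell(x)$ holds because $F_\nu$ differs from the support function of $\mathcal A_\nu$ by at most $N$.

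The average of $qaq^*$ over $\mathbb G$ is $(\tr a/d)I$. So \eqref{L} and \eqref{supp} give
\begin{equation}\label{lap}
\Delta u\le N\big(1+|u|+|u_x|+\omega|\phi-u|\big).
\end{equation}
This turns lower bounds for $u_{xx}$ into two-sided bounds. We also note that if $|u|\le N$ and $u_{xx}\ge-MI$ in the ball of radius $R$ about $x$, then by Taylor's formula
\begin{equation}\label{int}
|u_x(x)|\le 2N/R+MR.
\end{equation}

For an open set $U\subset D$, let
$$M(\ve,U)=\inf\Big\{1+\sup_U\big(|\phi_x|^2+\|\phi_{xx}\|\big):\phi\in C^3(U),\ |\phi-v|\le\ve\text{ in }U\Big\}.$$
We introduce three indices with values in $[0,\infty]$.
\begin{itemize}
\item For $x\in\bar D$, $\kappa(x)$ is the infimum of all $\kappa>0$ for which there are a ball $U$ centered at $x$ and a number $\beta>0$ such that, for small $\ve$,
$$M\big(\ve,U\cap\{\psi>\ve^\beta\}\big)<\ve^{-\kappa}.$$
Constant factors in front of $\ve$, $\ve^\beta$ or $\ve^{-\kappa}$ do not change this infimum.
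\item For $y\in\partial D$ and $\theta>0$, $\kappa^\theta(y)$ is the infimum of all $\kappa>0$ for which there are a ball $U$ centered at $y$ and a constant $N$ such that, for small $\ve$,
$$M\big(N\ve,U\cap\{\ve^\theta/2<\psi<5\ve^\theta\}\big)\le N\ve^{-\kappa}.$$
\item For $y\in\partial D$, $\kappa_g(y)=2/s_g(y)-1$.
\end{itemize}

If $M(\ve,U)<\ve^{-\kappa}$ for small $\ve$, then the second differences of $v$ in $U$ with step $\xi$ are at most $4\ve+\ve^{-\kappa}|\xi|^2$. Take $\ve=|\xi|^{2/(1+\kappa)}$. The description of H\"older spaces by second differences \cite[Chapter V]{St} then gives
\begin{equation}\label{sk}
2/s_v-1\le\kappa\quad\text{in }D.
\end{equation}
It therefore suffices to estimate $\kappa$.

We shall also need smooth supersolutions.

\begin{lemma}\label{smooth}
Let $m\in C(\partial D)$ and $\ve>0$. There is $w\in C^\infty(\Rd)$ such that $|w-\bar m|\le2\ve$ and $\sup_\alpha L^\alpha w<0$ on $\bar D$.
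\end{lemma}

\begin{proof}
After a small uniform change of $m$, we may suppose that $m\in C^\infty(\Rd)$. Choose $T$ so that $L^\alpha(m+T\psi)\le-1$ near $\bar D$. The classical solutions of $\sup_\alpha L^\alpha m_\nu+\nu\Delta m_\nu=0$ with data $m$ converge uniformly to $\bar m$, and $m_\nu\le m+T\psi$.

The function $\min\{m_\nu+\ve,m+T\psi\}$ equals $m+T\psi$ near $\partial D$, and we extend it by that formula. In a fixed neighborhood of $\bar D$, it is a distributional supersolution for every $L^\alpha+\nu\Delta$. Now let $\nu\downarrow0$, mollify, and add a small multiple of a smooth $C^2$-approximation of $\psi$.
\end{proof}

This lemma justifies Remark \ref{hull}. Suppose that $\sup_\alpha\mathbf P_x^\alpha(x_\tau\in U)<1$. Take $0\le m\le1$ with $m=1$ on $K$ and $m=0$ outside $U$. Then $\bar m(x)<1$, and $\eta=-w$ separates $x$ from $K$. The converse follows from the inequality $\eta(x)\le E^\alpha_x\eta(x_\tau)$.

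\section{Quasiderivatives and a maximum principle}\label{qd}

Fix a point $x$ and a triple $(a,b,-c)\in\mathcal A_\nu$. Write $\langle y,z\rangle=(ay,z)$ and $|y|_a^2=\langle y,y\rangle$. Given $Z=rI+P$ with $r\in\mathbb R$ and $P\in\mathfrak g$, define, for functions $\Phi(x,\xi)$,
$$\nabla\Phi=\Phi_x+Z^*\Phi_\xi,$$
$$\LL\Phi=\sum_{i,j}a^{ij}\frac{\partial^2}{\partial y^i\partial y^j}\Phi(x+y,\xi+Zy)\Big|_{y=0}+(b,\Phi_x+2r\Phi_\xi).$$
The operator $\LL$ generates the state process together with its first quasiderivative, where $r$ is the time change and $P$ is the rotation. We use only two of its properties. The first is that $\LL\Phi\le0$ at a local maximum. The second is the chain rule, in particular
$$\LL(\Phi\Psi)=\Phi\LL\Psi+\Psi\LL\Phi+2\langle\nabla\Phi,\nabla\Psi\rangle.$$
For $\xi\ne0$ put
$$\EE=|\xi|^2+r^2+\|P\|^4/|\xi|^2,$$
and note that $\|Z\|^2\le N\EE$.

\begin{lemma}\label{mp}
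Let $u\in C^4$ solve \eqref{eq} near $x$, and let $(a,b,-c)$ be as in \eqref{supp}. Let $G$ be a positive $C^2$ function and $\Lambda\ge1$ a number such that, at $x$,
$$1+|u|+|u_x|+|\phi|+|\phi_x|\le G,$$
$$\omega+|\omega_x|+\|\omega_{xx}\|+|G_x|^2/G^2+\|G_{xx}\|/G\le\Lambda.$$
Let $\B$ be a positive definite quadratic form in $\xi$ with $C^2$ coefficients, and let
$$V=-u_{(\xi)(\xi)}+|u_x|^2|\xi|^2/G.$$
Suppose that $V/\B$ has a positive local maximum $\Theta$ at $(x,\xi)$. Suppose also that at this point, for some $Z$ and some $Q>0$,
\begin{equation}\label{cond}
\LL\B\le\tfrac12\omega\B+Q|\B_\xi|_a^2-\EE/Q.
\end{equation}
Then either $\Theta\le NQ\Lambda G$, or else $\omega(x)>0$ and $\Theta\B\le2|\phi_{(\xi)(\xi)}|$.
\end{lemma}

\begin{proof}
Put $y=x+t\xi$ and $q=e^{tP}$ in \eqref{supp}. For any $\xi$ and $P$, the left side has the maximum value $0$ at $t=0$. Its value and its first derivative give
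\begin{equation}\label{first}
|\tr(au_{xx})|+\sum_i|Lu_{x^i}|\le N\Lambda G,\qquad\tr(Pau_{xx})=0.
\end{equation}
Let $\Gamma=(u_{(\xi)})_{xx}$. The second derivative gives
\begin{multline*}
Lu_{(\xi)(\xi)}+4\tr(Pa\Gamma)+2\tr(PaP^*u_{xx})+2\tr(P^2au_{xx})\\
\le(c+\omega)u_{(\xi)(\xi)}-\omega\phi_{(\xi)(\xi)}+N\Lambda G|\xi|^2.
\end{multline*}
By the definition of $\LL$ and the identity in \eqref{first},
$$\LL u_{(\xi)(\xi)}=Lu_{(\xi)(\xi)}+4\tr(Pa\Gamma)+2\tr(PaP^*u_{xx})+4rLu_{(\xi)}+2r^2\tr(au_{xx}).$$
Let $S=\|a^{1/2}u_{xx}\|$. Since $V>0$ and $-u_{(\xi)(\xi)}\ge V-G|\xi|^2$, we obtain
\begin{equation}\label{one}
\LL(-u_{(\xi)(\xi)})\ge\omega\big(V+\phi_{(\xi)(\xi)}\big)-NS\|P\|^2-N\Lambda G\EE.
\end{equation}

Next, \eqref{first} gives $L|u_x|^2\ge2S^2-N\Lambda G^2$, and clearly $\big|\nabla|u_x|^2\big|_a\le2GS$. For $\Psi=|\xi|^2/G$ we have $|\nabla\Psi|^2\le N\Lambda\EE\Psi/G$ and $|\LL\Psi|\le N\Lambda\EE/G$. The product rule and Young's inequality yield
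\begin{equation}\label{two}
\LL(|u_x|^2\Psi)\ge\tfrac32S^2\Psi-N\Lambda G\EE.
\end{equation}
Also $NS\|P\|^2\le\frac12S^2\Psi+N'G\EE$. Adding \eqref{one} and \eqref{two}, we get
$$\LL V\ge\omega\big(V+\phi_{(\xi)(\xi)}\big)+S^2|\xi|^2/G-N\Lambda G\EE.$$

At the maximum point we have $V=\Theta\B$ and $V_\xi=\Theta\B_\xi$. The second identity implies $\Theta^2|\B_\xi|_a^2\le8S^2|\xi|^2+NG^2|\xi|^2$. Together with \eqref{cond}, this gives
\begin{multline*}
0\ge\LL(V-\Theta\B)\ge\omega\big(\tfrac12\Theta\B+\phi_{(\xi)(\xi)}\big)\\
+\Theta\Big(\frac{\Theta}{8G}-Q\Big)|\B_\xi|_a^2+\Big(\frac\Theta Q-N\Lambda G\Big)\EE.
\end{multline*}
If $\Theta>(N+8)Q\Lambda G$, the first term on the right must be negative. This is the second alternative.
\end{proof}

\section{Construction of barriers}\label{bar}

\begin{lemma}\label{b1}
There is $\mu>0$ with the following property. For $0<\beta\le1/2$ and $\delta>0$, let
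$$\B_0=\mu|\xi|^2+\psi_{(\xi)}^2/\psi,\qquad\B_1=(\psi+\delta)^{1-\beta}\B_0.$$
Let $x\in D$ and $\xi\ne0$, and suppose that $\psi(x)+\delta$ is sufficiently small, depending on $\beta$. Then there is $Z$ such that
$$\LL\B_1\le\delta^{-2}|(\B_1)_\xi|_a^2-\delta\EE/N.$$
\end{lemma}

\begin{proof}
Near $\partial D$ we have $|\psi_x|\ge1/N$. Since $\mathbb G$ is transitive on the sphere, there is $Z_0\in\mathbb RI+\mathfrak g$ with
$$Z_0^*\psi_x=-\psi_{xx}\xi,\qquad\|Z_0\|\le N|\xi|.$$
Let $t=\psi_{(\xi)}/\psi$ at the given point, and take $Z=tI+Z_0$. Then
$$\nabla\psi_{(\xi)}=t\psi_x,\qquad\LL\psi_{(\xi)}=2tL\psi+O(|\xi|).$$
By the chain rule,
$$\LL\frac{\psi_{(\xi)}^2}{\psi}=2t\LL\psi_{(\xi)}-t^2L\psi+\frac2\psi\big|\nabla\psi_{(\xi)}-t\psi_x\big|_a^2=3t^2L\psi+O(|t||\xi|).$$
Moreover $\LL|\xi|^2\le N(t^2+|\xi|^2)$. By \eqref{L}, we can therefore fix $\mu$ so that
$$\LL\B_0\le-t^2+N|\xi|^2.$$

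Since $(\B_0)_\xi=2\mu\xi+2t\psi_x$, we have $\nabla\B_0=t(\B_0)_\xi-t^2\psi_x+O(|\xi|^2)$. Young's inequality gives
$$2\langle\psi_x,\nabla\B_0\rangle\le|(\B_0)_\xi|_a^2+N|\psi_x|_a\B_0.$$
Put $w=(\psi+\delta)^{1-\beta}$ and $w'=(1-\beta)(\psi+\delta)^{-\beta}$. By the product rule,
\begin{multline*}
\LL\B_1\le-wt^2+w'|(\B_0)_\xi|_a^2\\
+w'\B_0\Big[-\frac12-\frac{\beta|\psi_x|_a^2}{\psi+\delta}+N|\psi_x|_a+N(\psi+\delta)\Big].
\end{multline*}
The bracket is at most $-1/4$ when $(\psi+\delta)/\beta$ is small. It remains to note that $w\ge\delta$, $w'\ge1/2$, $w'/w^2\le\delta^{-2}$ and $\EE\le N(t^2+|\xi|^2)$.
\end{proof}

\begin{lemma}\label{b2}
Let $h\in C^2$ and $\B_2=e^h|\xi|^2$. There is $Z=P\in\mathfrak g$ with $\|P\|\le N|h_x||\xi|$ such that
$$\LL\B_2=\Big[Lh+\Big(1-\frac2k\Big)|h_x|_a^2\Big]\B_2+\frac{|h_x|^2}{2ke^h}|(\B_2)_\xi|_a^2.$$
\end{lemma}

\begin{proof}
Let $\zeta=h_x$ and $X=\sum_i(J_i\xi)(J_i\zeta)^*$. The matrix $X$ commutes with every $J_i$, so $P=(X^*-X)/k$ belongs to $\mathfrak g$.

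For any $y$, the vectors $J_iy$ are mutually orthogonal and of equal length, both for $(\cdot,\cdot)$ and for $\langle\cdot,\cdot\rangle$. With $C=\langle\zeta,X\xi\rangle$, it follows that
$$X^*\xi=|\xi|^2\zeta,\qquad\tr(XaX^*)=k|\xi|^2|\zeta|_a^2,\qquad\tr(X^*aX)=k|\zeta|^2|\xi|_a^2,$$
$$\tr(XaX)=\sum_i\langle J_i\zeta,XJ_i\xi\rangle=kC.$$
Therefore
\begin{align*}
\big\langle\zeta,\nabla|\xi|^2\big\rangle&=2\langle\zeta,P^*\xi\rangle=\frac2k\big(C-|\xi|^2|\zeta|_a^2\big),\\
\LL|\xi|^2&=2\tr(PaP^*)=\frac2k\big(|\xi|^2|\zeta|_a^2+|\zeta|^2|\xi|_a^2-2C\big).
\end{align*}
The terms with $C$ cancel in the product rule, and the formula follows.
\end{proof}

\section{Two approximation lemmas}\label{app}

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

\begin{lemma}\label{layer}
Let $y\in\partial D$ and $\kappa_g(y)<\infty$.
\begin{enumerate}
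\item If $\theta>1+\kappa_g(y)$, then $\kappa^\theta(y)\le\kappa_g(y)$.
\item If $0<\theta\le1/2$, then $\kappa^\theta(y)\le\max\{(1-\theta)\kappa(y),\ \kappa_g(y)+29\theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_R$ be the ball of radius $R$ about $y$, and let $\delta=\ve^\theta$. Fix $\kappa_2>\kappa_g(y)$. For small $R$, we can cut off, extend and mollify $g$ to obtain $g_\ve\in C^\infty(\Rd)$ with
$$|g_\ve|\le N,\qquad\|g_\ve\|_{C^2}\le N\ve^{-\kappa_2},\qquad|g_\ve-g|\le\ve\ \text{ on }\partial D\cap U_{3R}.$$

To prove (1), take $\kappa_2<\theta-1$. For every $y'\in\partial D\cap U_{2R}$, the comparison principle gives
$$|v_\nu-g_\ve|\le2\ve+N|x-y'|^2+N'\ve^{-\kappa_2}\psi\quad\text{in }D.$$
For $x\in U_R$ with $0<\psi(x)<5\delta$, let $y'$ be the nearest boundary point. The right side is then at most $N\ve$. So $g_\ve$ is the required approximation, and (1) follows.

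To prove (2), we may suppose that $\kappa(y)<\infty$. Fix $\kappa_1>\kappa(y)$. After decreasing $R$, we have $M(\ve,U_{3R}\cap\{\psi>\ve^{\beta_0}\})<\ve^{-\kappa_1}$ for some $\beta_0>0$ and all small $\ve$. Fix a positive $\beta<\min\{\theta,\beta_0/2,\kappa_1/4\}$, and put
$$\rho=\ve^\beta,\qquad\ve_1=\ve\rho/\delta,\qquad M_1=\ve_1^{-\kappa_1}.$$
Then $6\delta<\rho$, $\ve\le\ve_1\le\ve^{1/2}$, $\ve_1^{\beta_0}<\rho/2$ and $M_1\ge\rho^{-2}$.

Take an $\ve_1$-approximation of $v$. Multiply it by $\chi(2\psi/\rho)$ and by a cutoff function that is supported in $U_{3R}$ and equals $1$ on $U_{2R}$. This gives $\phi\in C^3(\bar D)$ with
$$|\phi|\le N,\quad|\phi_x|^2+\|\phi_{xx}\|\le NM_1,\quad|\phi-v|\le\ve_1\ \text{ in }U_{2R}\cap\{\psi\ge\rho\}.$$
Let $\omega=\rho^{-4}\chi(\psi/\rho)$, and let $u$ solve \eqref{eq} in $D$ with $u=g_\ve$ on $\partial D$. Then $|u|\le N$, and the $C^2$ norm of $\omega$ is at most $\Lambda:=N\delta^{-6}$.

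\emph{The error.} Let
$$Y=(1+\psi/\rho)^{1/2}\exp\big(\rho^{-1/4}(|x-y|^2-4R^2)\big).$$
By \eqref{L},
$$\frac{LY}Y\le-\frac1{4(\psi+\rho)}-\frac{|\psi_x|_a^2}{4(\psi+\rho)^2}+\frac{N|\psi_x|_a}{\rho^{1/4}(\psi+\rho)}+\frac N{\rho^{1/2}}\le-\frac1{4(\psi+\rho)}+\frac {N'}{\rho^{1/2}}.$$
The right side is negative where $\psi\le2\rho$, and it is less than $\rho^{-4}/2$ elsewhere. Thus $LY\le\omega Y/2$.

We have $Y\ge1$ outside $U_{2R}$. On the part of the support of $\omega$ inside $U_{2R}$, we have $|\phi-v_\nu|\le2\ve_1\le2\ve\psi/\delta$. By \eqref{diff} and comparison,
$$|u-v_\nu|\le2\ve+2\ve\psi/\delta+NY\quad\text{in }D.$$
Since $Y\le\ve$ in $U_R\cap D$, we conclude that
\begin{equation}\label{err}
|u-v|\le N\ve\quad\text{in }U_R\cap\{0<\psi<5\delta\}.
\end{equation}

\emph{The gradient.} Comparison gives $|u-g_\ve|\le N(\ve^{-\kappa_2}+\Lambda)\psi$, which bounds $u_x$ on $\partial D$. Differentiating \eqref{eq} gives $|(L-c-\omega)u_{x^i}|\le N\Lambda M_1^{1/2}$. By another comparison with a multiple of $1+\psi$, the bounds required in Lemma \ref{mp} hold throughout $D$ with the constant
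$$G=N\Lambda\big(\ve^{-\kappa_2}+M_1^{1/2}\big).$$

\emph{The Hessian.} Let $\Theta$ be the supremum of $V/\B_1$ over $x\in D$ and $|\xi|=1$. It is finite, and we may suppose that it is positive.

Suppose first that it is approached as $(x,\xi)$ tends to a point with $x\in\partial D$. The limiting $\xi$ is tangent to $\partial D$, because otherwise $\B_1\to\infty$. Since $u=g_\ve$ on $\partial D$, we have $|u_{(\xi)(\xi)}|\le NG$ at that point. Hence $\Theta\le NG/\delta$.

Otherwise the supremum is attained in $D$, and \eqref{cond} holds there with $Q=N\delta^{-2}$. Where $\psi\le2\rho$, this follows from Lemma \ref{b1}. Where $\psi\ge2\rho$, take $Z=0$ and note that $L\B_1\le N\rho^{-2}\B_1$, while $\omega=\rho^{-4}$. On the support of $\omega$ we have $\B_1\ge\mu\rho|\xi|^2$. So in all cases Lemma \ref{mp} gives
$$\Theta\le N\big(M_1/\rho+\delta^{-2}\Lambda G\big)\le N\big(M_1/\rho+\delta^{-28}\ve^{-\kappa_2}\big).$$

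In $\{\delta/4<\psi<6\delta\}$ we have $\omega=0$ and $\B_1\le N\delta^{-\beta}|\xi|^2$. Therefore $u_{xx}\ge-NM_2I$ in this set, where
$$M_2=\delta^{-\beta}\rho^{-1}M_1+\delta^{-29}\ve^{-\kappa_2}.$$
Apply \eqref{int} with radius $M_2^{-1/2}$, and then \eqref{lap}. We get $|u_x|^2+\|u_{xx}\|\le NM_2$ in $\{\delta/2<\psi<5\delta\}$. With \eqref{err}, this shows that
$$\kappa^\theta(y)\le\max\big\{\theta\beta+\beta+(1-\theta+\beta)\kappa_1,\ \kappa_2+29\theta\big\}.$$
Let $\beta\downarrow0$, and then $\kappa_1\downarrow\kappa(y)$ and $\kappa_2\downarrow\kappa_g(y)$.
\end{proof}

Let $\eta$ and $\lambda$ be smooth functions with $\lambda>0$ on $\bar D$. We call the pair $(\eta,\lambda)$ \emph{admissible} in the following cases:
\begin{itemize}
\item $\K=\mathbb R$, $\lambda$ is constant, and $\inf_\alpha L^\alpha\eta>0$ on $\bar D$;
\item $\K=\mathbb C$, $\eta=1$, and $\sup_\alpha L^\alpha\lambda<0$ on $\bar D$;
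\item $\K=\mathbb H$, $\eta=1$, and $\lambda$ is constant.
\end{itemize}

\begin{lemma}\label{inner}
Let $(\eta,\lambda)$ be admissible, and let $0<36\theta<\min_{\bar D}\lambda$. If $\kappa^\theta<\lambda$ on $\partial D\cap\{\eta>0\}$, then $\kappa\le\lambda$ on $\bar D\cap\{\eta>0\}$.
\end{lemma}

\begin{proof}
Fix $x_0\in\bar D$ with $\eta(x_0)>0$, and let $\delta=\ve^\theta$. In the real case we subtract a small constant from $\eta$. We may then suppose that $\kappa^\theta<\lambda$ on the compact set $\partial D\cap\{\eta\ge0\}$.

\emph{The approximation.} Cover this compact set with finitely many small balls from the definition of $\kappa^\theta$. Join the corresponding approximations by a fixed partition of unity, using $v_\nu$ away from the compact set. Multiply the result by a function of $\psi/\delta$ that equals $1$ on $[1,4]$ and is supported in $(1/2,5)$. We obtain $\phi\in C^3(\T)$, vanishing outside $D$, such that $|\phi|\le N$ and
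$$|\phi-v|\le N\ve\ \text{ in }\{\delta\le\psi\le4\delta\},$$
$$|\phi_x|^2+\|\phi_{xx}\|\le N\ve^{-\lambda(x)}\ \text{ in }D\cap\{\eta>0\}.$$
Let $\omega=\delta^{-4}[1-\chi(\psi/\delta-2)]$. This function equals $\delta^{-4}$ where $\psi\le3\delta$ and vanishes where $\psi\ge4\delta$. Let $u$ solve \eqref{eq} on $\T$, so that $|u|\le N$.

The function $Y=\exp(-\delta^{-1/2}\chi(\psi/\delta))$ is constant where $\psi\ge2\delta$, and $LY\le N\delta^{-3}Y$ elsewhere. Thus $LY\le\omega Y$. Also $Y=1$ on $\{\psi=\delta\}$. By \eqref{diff} and comparison, $|u-v_\nu|\le N\ve+NY$ in $\{\psi>\delta\}$. Hence
\begin{equation}\label{err2}
|u-v|\le N\ve\quad\text{in }\{\psi>2\delta\}.
\end{equation}

\emph{The weight.} Extend $\lambda$ from $\bar D$ to a smooth function on $\T$ with $\lambda\ge36\theta$.

In the real case we also extend $\eta$. Choose $\delta_0>0$ so that $L^\alpha\eta$ and $-L^\alpha\psi$ have a positive lower bound in $\{\psi\ge-3\delta_0\}$. In that set, replace $\eta$ with a regularized maximum of $\eta$ and $-T(\psi+\delta_0)$. For large $T$, the new function equals $\eta$ on $\bar D$ and is positive where $\psi\le-2\delta_0$. It is still a strict subsolution. Continue it as a positive $C^3$ function to the rest of $\T$. Then $L\eta\ge1/N$ in $\{\psi\ge-2\delta_0\}$, and $\eta\ge1/N$ elsewhere.

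On $\T^+=\{\eta>0\}$ define $W=e^h$ by
$$W=\ve^{-\lambda}\eta^{-12}\ \ (k=1),\qquad W=\ve^{-\lambda}\ \ (k=2),\qquad W=\ve^{-\lambda}\tilde\psi\ \ (k=4),$$
where $\tilde\psi=\psi+1+\max|\psi|$. In each case,
\begin{equation}\label{W1}
\delta^{-6}+|h_x|^2+\|h_{xx}\|\le NW^{1/6},\qquad|\phi_x|^2+\|\phi_{xx}\|\le NW.
\end{equation}
The expression $Lh+(1-2/k)|h_x|_a^2$ is at most $-12L\eta/\eta$, $|\log\ve|L\lambda$ and $L\psi/\tilde\psi$, respectively. So it is at most $-1/N$ in $\bar D$, and at most $N|\log\ve|$ elsewhere. Therefore
\begin{equation}\label{W2}
Lh+(1-2/k)|h_x|_a^2\le\omega/2-1/N\quad\text{in }\T^+.
\end{equation}

\emph{The Hessian.} Let $\Theta_0$ be the least number $\ge1$ such that $u_{xx}\ge-\Theta_0WI$ in $\T^+$. By \eqref{W1}, the function $W^{-1/12}$ is $N$-Lipschitz, and it vanishes on $\partial\T^+$. Hence the ball of radius $(\Theta_0W(x))^{-1/2}$ about $x\in\T^+$ lies in $\T^+$, and $W\le2W(x)$ in it. By \eqref{int} and \eqref{W1}, the bounds required in Lemma \ref{mp} hold at each point of $\T^+$ with
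$$G=N(\Theta_0W)^{1/2},\qquad\Lambda=NW^{1/6}.$$
By Lemma \ref{b2} and \eqref{W2}, the form $\B_2=W|\xi|^2$ satisfies \eqref{cond} with $Q=N\Lambda^2/W$. Here we use that $\EE\le N\Lambda^2|\xi|^2$.

The quotient $V/\B_2$ tends to $0$ at $\partial\T^+$. So its supremum $\Theta$ is attained if it is positive, and Lemma \ref{mp} gives
$$\Theta\le N+N\Lambda^3G/W\le N\Theta_0^{1/2}.$$
Since $\Theta_0\le\max\{1,\Theta\}$, it follows that $\Theta_0\le N$. By \eqref{lap}, $|u_x|^2+\|u_{xx}\|\le NW$ in $\T^+$.

Together with \eqref{err2}, this gives $\kappa(x_0)\le\sup_U\lambda$ for every small ball $U$ about $x_0$. Hence $\kappa(x_0)\le\lambda(x_0)$.
\end{proof}

\section{Proof of Theorems \ref{t1}--\ref{t3}}\label{pf}

\begin{lemma}\label{main}
Let $(\eta,\lambda)$ be admissible, and suppose that $\kappa_g\le\lambda$ on $\partial D\cap\{\eta>0\}$. Then $2/s_v-1\le\lambda$ in $D\cap\{\eta>0\}$.
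\end{lemma}

\begin{proof}
Let $T_0$ be the supremum of $\kappa/\lambda$ over $\bar D\cap\{\eta>0\}$. The pair $(\eta,T\lambda)$ is admissible for every constant $T>0$.

First take $\theta=2+\max_{\bar D}\lambda$. By Lemma \ref{layer}(1), Lemma \ref{inner} applies to $(\eta,T\lambda)$ when $T$ is large. Hence $T_0<\infty$.

Now take $0<\theta\le1/2$. By Lemma \ref{layer}(2), Lemma \ref{inner} applies to $(\eta,T\lambda)$ whenever $T$ exceeds
$$\max\big\{(1-\theta)T_0,\ 1+36\theta/\min\nolimits_{\bar D}\lambda\big\}.$$
So $T_0$ is at most this maximum. Since $T_0$ is finite, we get $T_0\le1+36\theta/\min_{\bar D}\lambda$. Let $\theta\downarrow0$ and use \eqref{sk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $x\in D\setminus\widehat{K_s}$. There is $\eta\in C^2$ with $L^\alpha\eta\ge0$, $\eta(x)>0$, and $\eta<0$ on $K_s$. Subtracting a small multiple of $\psi$ and mollifying, we may suppose that $\eta$ is smooth and that $\inf_\alpha L^\alpha\eta>0$ on $\bar D$.

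By lower semicontinuity, there is $s'\in(s,2)$ with $s_g\ge s'$ on $\partial D\cap\{\eta\ge0\}$. Lemma \ref{main} with $\lambda=2/s'-1$ gives $s_v(x)\ge s'>s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $s_g\le2$, we have $\bar m\ge1/2$. Take $w$ from Lemma \ref{smooth}, and let $\lambda=2(w+3\ve)-1$. Then $(1,\lambda)$ is admissible, and $\lambda\ge2m-1\ge\kappa_g$ on $\partial D$. Lemma \ref{main} gives $1/s_v\le w+3\ve\le\bar m+5\ve$, where $\ve$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Apply Lemma \ref{main} with $\lambda=2/s-1$, for any positive $s<\min s_g$.
\end{proof}

\section{Proof of Theorem \ref{t4}}\label{ex}

Put $u=-v$ and $\varphi=-g$, so that $u(x)=\inf_\alpha E_x^\alpha\varphi(x_\tau)$. We use the following comparison. Suppose that $\underline u$ is continuous near $\bar D$ and subharmonic on all affine subspaces parallel to the ranges of the $a^\alpha$. If $\underline u\le\varphi$ on $\partial D$, then $\underline u\le u$ in $D$. This follows from It\^o's formula, applied to the mollifications of $\underline u$.

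Note also that if $u\ge0$, $u(x)=0$, and $u$ is $C^s$ near $x$ with $s<2$, then
\begin{equation}\label{growth}
u(z)\le N|z-x|^s\quad\text{near }x.
\end{equation}

\begin{proof}[Proof of (1)]
Write $x=(x',x'')\in\Pi\times\Pi^\perp$. The function $|x''|^s$ is convex, and it stays constant under the policy that diffuses parallel to $\Pi$. Hence $u=|x''|^s$. Linear functions show that $\widehat\Sigma\subset\Pi$. Together with Theorem \ref{t1}, this gives the first assertion.

Let $K\subsetneq\Sigma$ be compact and nonempty, and let $x\in\Pi\cap D$. By Poisson's formula and polynomial approximation, there is a harmonic polynomial $h$ on $\Pi$ with $h(x)>\max_Kh$. Let $\eta=h(x')+T|x''|^2$.

Let $a$ be a projection of rank $j$, with diagonal blocks $a'$ and $a''$. Then $I-a'\ge0$ and $\tr(I-a')=\tr a''$. Therefore, for large $T$,
$$\tr(a\eta_{xx})=-\tr\big((I-a')h_{x'x'}\big)+2T\tr a''\ge0\quad\text{in }D.$$
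Thus $x\notin\widehat K$.
\end{proof}

\begin{proof}[Proof of (2)]
We take $-\psi$ smooth and strictly plurisubharmonic near $\bar D$, normalized so that Assumption \ref{a1} holds. One inequality is Theorem \ref{t2}. For the other, fix a small $\ve>0$; in this proof the constants may depend on $\ve$. Choose a smooth positive function $m_1$ with $m-\ve\le m_1\le m$ on $\partial D$.

\emph{Step 1.} We construct a closed nonsingular complex curve $\mathcal C\ni x$ in a Stein neighborhood of $\bar D$, and a holomorphic function $H$ in that neighborhood, such that
\begin{equation}\label{H}
\re H<m_1\ \text{ on }\mathcal C\cap\partial D,\qquad\re H(x)>\bar m(x)-4\ve.
\end{equation}
Choose $T$ so large that, near $\bar D$, the function $h=m_1-T\psi$ is plurisubharmonic and $m_1+T\psi$ is plurisuperharmonic. Let $D_i=\{\psi>-i\delta\}$ for $i=1,2$. Take $\delta<\ve/(4T)$ so small that these domains are strictly pseudoconvex and the two properties hold near $\bar D_2$.

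Consider the closed analytic discs in $D$ centered at $x$. By Poletsky's theorem \cite{Po}, the supremum of the means of $h$ over their boundaries is the value at $x$ of the least plurisuperharmonic majorant of $h$ in $D$. By It\^o's formula, this value is at least $\sup_\alpha E^\alpha_xm_1(x_\tau)\ge\bar m(x)-\ve$. So for some disc the mean exceeds $\bar m(x)-2\ve$.

By \cite[Corollary 1.3]{DDF}, a closed analytic disc in a Stein domain of dimension at least two is a locally uniform limit of proper holomorphic discs with the same center. Apply this in $D_2$. The circular means of $h$ along a holomorphic disc increase with the radius. So by restricting a proper disc to a radius close to $1$, we obtain a closed analytic disc $\Gamma$ in $D_2$ with three properties: its center is $x$, its boundary lies outside $\bar D_1$, and the mean of $h$ over its boundary exceeds $\bar m(x)-2\ve$. Since $n\ge3$, a small generic perturbation makes $\Gamma$ an embedding and keeps these properties. Let $\mathcal C$ be the part of its image that lies in $D_1$.

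Let $H_0$ be holomorphic in the unit disc, with real part equal to the Poisson integral of $h\circ\Gamma$. In $D_2$ we have $h\le m_1+T\psi+\ve$, and the right side is plurisuperharmonic. Hence $\re H_0\circ\Gamma^{-1}\le m_1+\ve$ on $\mathcal C\cap\partial D$. By Cartan's Theorem B, the function $H_0\circ\Gamma^{-1}-2\ve$ extends from $\mathcal C$ to a holomorphic function $H$ on $D_1$. This proves \eqref{H}.

\emph{Step 2.} By Cartan's Theorem A, there is a holomorphic map $\Xi=(\Xi_1,\dots,\Xi_l)$ whose components generate the ideal of $\mathcal C$ near $\bar D$. Let
$$\varphi=|\Xi|^{1/m_1}\quad\text{on }\partial D.$$
Let $y\in\partial D$ and $s<\min\{2,1/m_1(y)\}$. Near $y$, the function $(|\Xi|^2+r^2)^{1/(2m_1)}$ differs from $\varphi$ by $O(r^s)$, and its second derivatives are $O(r^{s-2})$. Hence $s_\varphi\ge\min\{2,1/m_1\}\ge1/m$.

The function $u$ is nonnegative and plurisubharmonic, and it vanishes on $\mathcal C\cap\partial D$. So $u(x)=0$ by the maximum principle on $\mathcal C$.

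For $0<t\le1$, consider the continuous plurisubharmonic function
$$\underline u_t=t\log^+\big(|\Xi|\,t^{-\re H}\big).$$
At points of $\partial D$ near $\mathcal C$, the first inequality in \eqref{H} gives
$$\underline u_t\le m_1t\log^+(\varphi/t)\le m_1\varphi.$$
On the rest of $\partial D$, the functions $\underline u_t$ are uniformly bounded and $\varphi$ is bounded away from zero. By comparison, $\underline u_t\le Nu$ in $D$, with $N$ independent of $t$.

For $z\notin\mathcal C$ near $x$, choose $t$ so that $|\Xi(z)|\,t^{-\re H(z)}=e$. We obtain
$$Nu(z)\ge\big(|\Xi(z)|/e\big)^{1/\re H(z)}.$$
Along a line through $x$ that is not tangent to $\mathcal C$, we have $|\Xi(z)|\ge|z-x|/N$. By \eqref{growth}, it follows that $1/s_v(x)\ge\re H(x)>\bar m(x)-4\ve$.
\end{proof}

\begin{remark}
Step 2 also applies in the unit ball of $\mathbb C^n$ for every $n\ge2$. Take for $\mathcal C$ the $z_1$-axis, let $\Xi=(z_2,\dots,z_n)$, and let $H$ be a polynomial in $z_1$. For $g=-|\Xi|^{1/m_1}$, we find that $1/s_v(0)$ is at least the mean of $m_1$ over the circle $\mathcal C\cap\partial D$. Now take $m_1=1/2$ outside a small cap that meets this circle, and $m_1$ large inside it. Then $g$ is smooth outside the cap, while $s_v(0)$ is as small as we wish. By Theorem \ref{t1} and Theorem \ref{t4}(1), the same data give $s_v\equiv2$ if complex lines are replaced with all real two-planes.
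\end{remark}

\begin{proof}[Proof of (3)]
Fix a point $y\in U$ and a neighborhood $U'$ of $y$ with closure in $U$. After a rotation in $Sp(n)$ and a translation, we have coordinates $(z_1,z')\in\mathbb H\times\mathbb H^{n-1}$ in which the affine quaternionic line through $x$ and $y$ is $\{z'=0\}$. Let $\Sigma$ be the three-sphere in which this line meets $\partial D$.

Choose a harmonic polynomial $h(z_1)$ that is positive at $x$ and negative on $\Sigma\setminus U'$. Let
$$\underline u=|z'|^s\,(h^+)^{1+s/2}.$$
For a suitable constant $c_s>0$, wherever $z'\ne0$,
$$\underline u=\sup_{t\ge0}\big(th-c_st^{1+2/s}|z'|^{-2}\big).$$

Consider an affine quaternionic line other than $\{z'=0\}$, with parameter $\zeta\in\mathbb H$. Along it, $h$ is harmonic. The function $|z'|^2$ is either a positive constant or of the form $c_1|\zeta-\zeta_0|^2+c_2$ with $c_1>0$ and $c_2\ge0$. In both cases $|z'|^{-2}$ is superharmonic in $\mathbb R^4$. Hence the continuous function $\underline u$ is subharmonic on every quaternionic line.

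The function $\underline u$ vanishes near $\Sigma\setminus U'$. Let $\chi_1\ge0$ be a smooth function with compact support in $U$ that equals $1$ on $U'$. For large $N$,
$$\underline u\le\varphi:=N\big(|z'|^2+\chi_1|z'|^s\big)\quad\text{on }\partial D.$$
The function $\varphi$ is smooth outside the support of $\chi_1$, and $s_\varphi\ge s$.

Diffusion along $\{z'=0\}$ shows that $u(x)=0$. Comparison gives $u\ge\underline u\ge|z'|^s/N$ near $x$. So $s_v(x)\le s$ by \eqref{growth}, and equality follows from Theorem \ref{t3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT} E. Bedford and B. A. Taylor, \emph{The Dirichlet problem for a complex Monge--Amp\`ere equation}, Invent. Math. \textbf{37} (1976), 1--44.

\bibitem{Ca} L. A. Caffarelli, \emph{A localization property of viscosity solutions to the Monge--Amp\`ere equation and their strict convexity}, Ann. of Math. \textbf{131} (1990), 129--134.

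\bibitem{CW} K.-S. Chou and X.-J. Wang, \emph{A variational theory of the Hessian equation}, Comm. Pure Appl. Math. \textbf{54} (2001), 1029--1064.

\bibitem{DF} G. De Philippis and A. Figalli, \emph{Optimal regularity of the convex envelope}, Trans. Amer. Math. Soc. \textbf{367} (2015), 4407--4422.

\bibitem{DDF} B. Drinovec Drnov\v sek and F. Forstneri\v c, \emph{Holomorphic curves in complex spaces}, Duke Math. J. \textbf{139} (2007), 203--253; arXiv:math/0604118.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.

\bibitem{HZ} Y. Hu and B. Zhou, \emph{H\"older regularity of Dirichlet problem for the complex Monge--Amp\`ere equation}, arXiv:2509.11329.

\bibitem{K87} N. V. Krylov, \emph{Nonlinear elliptic and parabolic equations of the second order}, Reidel, 1987.

\bibitem{K93} N. V. Krylov, \emph{Interior first order derivative estimates for solutions of nonlinear degenerate elliptic equations with constant coefficients}, Comm. Partial Differential Equations \textbf{18} (1993), 1--40.

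\bibitem{K94} N. V. Krylov, \emph{Weak interior second order derivative estimates for degenerate nonlinear elliptic equations}, Differential Integral Equations \textbf{7} (1994), 133--156.

\bibitem{OS} A. M. Oberman and L. Silvestre, \emph{The Dirichlet problem for the convex envelope}, Trans. Amer. Math. Soc. \textbf{363} (2011), 5871--5886.

\bibitem{PR} V. Pidaparthy and Y. A. Rubinstein, \emph{Regularity via subequations}, arXiv:2611.14253.

\bibitem{Po} E. A. Poletsky, \emph{Plurisubharmonic functions as solutions of variational problems}, Proc. Sympos. Pure Math. \textbf{52}, Part 1, Amer. Math. Soc., 1991, 163--171.

\bibitem{Sh} R. Shankar, \emph{Removing singularities for fully nonlinear PDEs}, arXiv:2411.17133.

\bibitem{St} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.

\bibitem{Y} S.-T. Yau, \emph{On the Ricci curvature of a compact K\"ahler manifold and the complex Monge--Amp\`ere equation, I}, Comm. Pure Appl. Math. \textbf{31} (1978), 339--411.

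\bibitem{Z1} W. Zhou, \emph{Interior regularity of fully nonlinear degenerate elliptic equations, I: Bellman equations with constant coefficients}, arXiv:1302.7062.

\bibitem{Z2} W. Zhou, \emph{Representation and regularity for the Dirichlet problem for real and complex degenerate Hessian equations}, arXiv:1311.6450.

\end{thebibliography}

\end{document}
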